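\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RFM}{\mathcal{R}_{\mathrm{FM}}}
\newcommand{\RiMF}{\mathcal{R}_{\mathrm{iMF}}}

\title{Posterior stability of few-step transport maps\\ via a swap coupling: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a prior is replaced by a learned generator, the training error of the generator is passed on to the posterior. Luu, Hartmann and Wang bounded this effect in Wasserstein distance for one- and few-step improved MeanFlow (iMF) maps, in terms of the population training objective. We give a shorter, self-contained proof of their result. For the transport error, the passage from a time-averaged risk to a fixed time takes one line, because the residual energy vanishes at the endpoint. For the posterior error, we take the independent coupling of the two posteriors and move its symmetric part to the diagonal. This one coupling gives both the source-space and the data-space bound, with no weighted variation norm and no separate error term for the normalizing constants. The proof also removes a smallness hypothesis and lowers the stability constant.
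\end{abstract}

\section{Introduction}

Priors in Bayesian inference and in reward guidance are often known only through samples. Given such a prior $\pi_0$ on $\R^d$ and a likelihood or weight $\ell_y\geq0$, the target is
\[
\pi^y(\dd x)=Z_y^{-1}\ell_y(x)\,\pi_0(\dd x),\qquad Z_y=\int\ell_y\,\dd\pi_0 .
\]
Source-space methods \cite{sgfm,spt} fit a map $S_\theta$ that pushes $\gamma=\mathcal N(0,I_d)$ approximately to $\pi_0$. They then sample from $\nu_\theta^y\propto(\ell_y\circ S_\theta)\,\gamma$ and apply $S_\theta$ to the output. Posterior stability asks how far $(S_\theta)_\#\nu_\theta^y$ can be from $\pi^y$.

S.-H.~Wang et al.\ \cite{spt} gave an answer in terms of the $L^2(\gamma)$ error of the map. Luu, Hartmann and Wang \cite{lhw} gave one in terms of the training objective, for the few-step iMF map \cite{imf} that is actually evaluated. Their main result consists of a transport bound \cite[Theorem~3.7]{lhw}, a posterior bound \cite[Theorem~3.9]{lhw}, and the combination of the two \cite[Corollary~3.10]{lhw}. The only earlier proof of it that we know is theirs \cite[Appendices~A.5 and~A.6]{lhw}.

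\paragraph{Contributions}
We prove all three statements from the chain rule and the Cauchy--Schwarz and triangle inequalities, without using any lemma of \cite{lhw}. Two observations shorten the argument. First, the residual energy $G_\theta$ vanishes at time $1$, so integrating $(G_\theta^2)'$ bounds it pointwise. This replaces an optimization over averaging windows and removes the hypothesis $\delta\leq L_G/2$ that the optimization required. Second, a symmetric part of a coupling can be moved to the diagonal without changing the marginals. For the independent coupling of two posteriors, what is left is controlled directly by the difference of the \emph{unnormalized} weights. We also follow a single exact trajectory throughout, so exact step maps and their compositions never appear. Table~\ref{tab:compare} compares the two proofs.

\subsection*{Other related work}

\paragraph{Flow-map error bounds.}
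Boffi, Albergo and Vanden-Eijnden \cite{fmm,selfdistill} control the error of a learned flow map by its Eulerian residual, that is, by its derivative along a trajectory. Identity \eqref{eq:chain} below is the iMF form of this derivative and already appears in \cite{lhw}. Accumulating step errors by a Lipschitz recursion is standard in numerical analysis \cite{hnw}, and differentiating a square is the usual proof of the one-dimensional Agmon inequality. X.~Wang, Y.~Wang and Zhu \cite{wwz} obtain finite-sample bounds for the original MeanFlow update. They fix the destination time in each fit, so their bounds do not start from the time-averaged risk considered here.

\paragraph{Perturbation of posteriors.}
Stability in $W_1$ and in other integral probability metrics is studied in \cite{sprungk,ghhh,hh}. For $W_2$, the proof in \cite{lhw} passes through a weighted total variation norm, as in \cite[Theorem~6.15]{villani}.

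\paragraph{Replica exchange.}
The symmetric measure in our coupling is the measure of accepted swaps in parallel tempering \cite{geyer,syed}, and its symmetry is the detailed balance of that move. We have not seen it used to prove Wasserstein stability, although the construction is elementary and may be folklore.

\section{Background}

\subsection{Flow matching}

We keep the notation of \cite{lhw}. Let $X\sim\pi_0$, $Z\sim\gamma$ and $R,T\sim\operatorname{Unif}[0,1]$ be independent, with $\E\|X\|^2<\infty$. Put
\[
W_t=(1-t)X+tZ,\qquad p_t=\operatorname{Law}(W_t),\qquad V=Z-X,\qquad v(w,t)=\E[V\mid W_t=w].
\]
All fields are Borel measurable. Flow matching \cite{lipman} fits a field $v_\theta$ to $v$, with risk
\[
\RFM(\theta)=\E\|(v_\theta-v)(W_T,T)\|^2 .
\]

\subsection{Improved MeanFlow}

The iMF model \cite{imf} adds an average-velocity field $u_\theta(w,r,t)$ and forms the predictor
\[
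P_\theta(w,r,t)=u_\theta(w,r,t)+(t-r)\big[\partial_tu_\theta(w,r,t)+\partial_wu_\theta(w,r,t)\,v_\theta(w,t)\big].
\]
Its residual is $\bar q_\theta(w,r,t)=P_\theta(w,r,t)-v(w,t)$, and its risk is $\RiMF(\theta)=\E\|\bar q_\theta(W_T,R,T)\|^2$. For $\lambda>0$, the joint training loss and joint risk are
\begin{align*}
\mathcal L(\theta)&=\E\|P_\theta(W_T,R,T)-V\|^2+\lambda\,\E\|v_\theta(W_T,T)-V\|^2,\\
\mathcal R(\theta)&=\RiMF(\theta)+\lambda\RFM(\theta).
\end{align*}
Because $v(W_T,T)=\E[V\mid W_T,R,T]$, Pythagoras' theorem shows that $\mathcal L-\mathcal R$ is the finite constant $(1+\lambda)\E\|V-v(W_T,T)\|^2$. So, for $\theta$ of finite loss in a model class $\Theta$,
\begin{equation}\label{eq:delta}
\delta:=\mathcal R(\theta)=\Big(\mathcal L(\theta)-\inf_\Theta\mathcal L\Big)+\inf_\Theta\mathcal R
\end{equation}
is the training suboptimality plus the approximation error of the class.

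To generate samples, choose $0=t_0<\dots<t_K=1$, write $I_k=[t_{k-1},t_k]$ and $h_k=t_k-t_{k-1}$, and set
\[
F_{k,\theta}(w)=w-h_ku_\theta(w,t_{k-1},t_k),\qquad S_\theta=F_{1,\theta}\circ\dots\circ F_{K,\theta}.
\]

\section{Source-space stability via a swap coupling}

\subsection{Exact and learned source posteriors}

Let $S$ be a measurable map with $S_\#\gamma=\pi_0$, and let $\Err=\E\|S_\theta(Z)-S(Z)\|^2$. Define
\[
\nu^y=\frac{\ell_y\circ S}{Z_y}\,\gamma,\qquad
\nu_\theta^y=\frac{\ell_y\circ S_\theta}{Z_{\theta,y}}\,\gamma,\qquad
Z_{\theta,y}=\int\ell_y\circ S_\theta\,\dd\gamma,
\]
when the denominators are positive. The change of variables $x=S(z)$ shows that $\nu^y$ is a probability measure and that $S_\#\nu^y=\pi^y$. We first bound $\Err$ in terms of $\delta$, and then the posterior errors in terms of $\Err$.

\subsection{Transport error and posterior stability}

The assumptions below are those of \cite{lhw}. In the first we keep only the trajectories issued from time $1$.

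\begin{assumption}[Exact trajectories]\label{a:flow}
There are measurable maps $\varphi_{t,1}$, $t\in[0,1]$, with $(\varphi_{t,1})_\#\gamma=p_t$. For $\gamma$-a.e.\ $z$, the path $x_t=\varphi_{t,1}(z)$ is absolutely continuous on $[0,1]$, with $x_1=z$ and $\dot x_t=v(x_t,t)$ for a.e.\ $t$. The exact transport is $S=\varphi_{0,1}$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
$u_\theta$ is $C^1$ on $\R^d\times[0,1]^2$, with derivatives at the boundary defined by continuous extension.
\end{assumption}

\begin{assumption}[Residual energy]\label{a:G}
The function $G_\theta(r)=\int_r^1\|\bar q_\theta(\cdot,r,t)\|_{L^2(p_t)}^2\,\dd t$ is finite and $L_G$-Lipschitz on $[0,1]$.
\end{assumption}

\begin{assumption}[Velocity mismatch]\label{a:mismatch}
For some $B_u\geq0$, the field
\[
m_\theta(w,r,t)=(t-r)\,\partial_wu_\theta(w,r,t)\,(v-v_\theta)(w,t)
\]
satisfies $\sum_{k=1}^K\int_{I_k}\|m_\theta(\cdot,t_{k-1},t)\|_{L^2(p_t)}^2\,\dd t\leq B_u^2\,\RFM(\theta)$.
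\end{assumption}

\begin{theorem}\label{thm:transport}
Let Assumptions~\ref{a:flow}--\ref{a:mismatch} hold, and suppose that $F_{k,\theta}$ is $L_k$-Lipschitz for $k<K$. Put $\Lambda_k=\prod_{j<k}L_j$, $A_K=\sum_{k=1}^K\Lambda_k\sqrt{h_k}$ and $B_K=(\sum_{k=1}^K\Lambda_k^2h_k)^{1/2}$. Then
\[
\Err^{1/2}\leq b_K(\delta):=A_K(2L_G\delta)^{1/4}+\frac{B_uB_K}{\sqrt\lambda}\,\delta^{1/2}.
\]
\end{theorem}

Appendix~\ref{app:transport} contains the proof. For $K=1$ the Lipschitz hypothesis is empty and $A_1=B_1=1$. If $u_\theta$ is $L_u$-Lipschitz in $w$, one may take $L_k=1+h_kL_u$, which gives $\Lambda_k,B_K\leq e^{L_u}$ and $A_K\leq e^{L_u}\sqrt K$.

\begin{assumption}[Weight]\label{a:weight}
The weight $\ell_y:\R^d\to[0,M_y]$ is $L_y$-Lipschitz, and $Z_y>0$.
\end{assumption}

\begin{theorem}\label{thm:posterior}
Let Assumption~\ref{a:weight} hold and let $L_y\Err^{1/2}\leq Z_y/2$. Then $Z_{\theta,y}\geq Z_y/2$ and
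\[
W_2(\nu_\theta^y,\nu^y)\leq c_y(d)^{1/2}\Err^{1/4},\qquad
c_y(d):=\frac{4(d+1)L_y}{Z_y}\sqrt{\frac{M_y}{Z_y}} .
\]
When $S_\theta$ is $L_{S_\theta}$-Lipschitz, we also have
\[
W_2\big((S_\theta)_\#\nu_\theta^y,\pi^y\big)\leq L_{S_\theta}\,c_y(d)^{1/2}\Err^{1/4}+\sqrt{M_y/Z_y}\;\Err^{1/2}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:posterior}, applies to any measurable $S_\theta$ and any exact transport $S$. Inserting the first theorem into the second gives the main result.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:transport}, let Assumption~\ref{a:weight} hold and let $L_yb_K(\delta)\leq Z_y/2$. Then $Z_{\theta,y}\geq Z_y/2$ and
\begin{align*}
W_2(\nu_\theta^y,\nu^y)&\leq c_y(d)^{1/2}b_K(\delta)^{1/2},\\
W_2\big((S_\theta)_\#\nu_\theta^y,\pi^y\big)&\leq L_{S_\theta}\,c_y(d)^{1/2}b_K(\delta)^{1/2}+\sqrt{M_y/Z_y}\;b_K(\delta),
\end{align*}
where the second bound assumes that $S_\theta$ is $L_{S_\theta}$-Lipschitz.
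\end{corollary}

\begin{remark}
These statements imply Theorem~3.7, Theorem~3.9 and Corollary~3.10 of \cite{lhw}. The function $b_K$ is the same, and we do not assume $\delta\leq L_G/2$. Since $Z_y\leq M_y$, our constant is at most the constant $C_y(d)$ used there:
\[
c_y(d)\leq\frac{4L_y}{Z_y}\cdot\frac{M_y(1+d)}{Z_y}
\leq\frac{4L_y}{Z_y}\left[\sqrt{d^2+4d+1}+\frac{M_y(1+d)}{Z_y}\right]=C_y(d).
\]
\end{remark}

\begin{table}[ht]
\centering\small
\caption{What each step of the two proofs uses.}\label{tab:compare}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.19\linewidth}>{\raggedright\arraybackslash}p{0.44\linewidth}>{\raggedright\arraybackslash}p{0.27\linewidth}}
\toprule
Step & Proof in \cite{lhw} & Present proof\\
\midrule
Averaged risk to fixed time & Averaging window, optimization of its length, separate limit for $\delta=0$ & One line, \eqref{eq:slice}\\
\addlinespace
Residual to map error & Exact step maps, Minkowski's integral inequality, mixed compositions, flow property & Pointwise recursion on one trajectory\\
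\addlinespace
Source posterior & Weighted variation norm, splitting of normalized densities, two Gaussian moments, common-part coupling & The coupling \eqref{eq:coupling} and one Gaussian moment\\
\addlinespace
Data posterior & Intermediate measure, a second coupling, triangle inequality for $W_2$ & The same coupling\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Posterior stability for few-step iMF maps follows from one trajectory and one coupling, under fewer hypotheses and with a smaller constant than in \cite{lhw}. The exponents are unchanged. The geometric convergence of the tempering samplers \cite[Appendix~A.7]{lhw} is a separate result, which is neither used nor reproved here.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI model.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:transport}}\label{app:transport}

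\noindent\underline{Residual energy:}
The function $G_\theta\geq0$ is $L_G$-Lipschitz. By its definition, $G_\theta(1)=0$ and $\int_0^1G_\theta\leq\RiMF(\theta)\leq\delta$. Hence, for every $r\in[0,1]$,
\begin{equation}\label{eq:slice}
G_\theta(r)^2=-2\int_r^1G_\theta(s)\,G_\theta'(s)\,\dd s\leq2L_G\delta .
\end{equation}

\noindent\underline{One trajectory:}
Fix $z$ and its path $x_t$ as in Assumption~\ref{a:flow}. The learned iterates are $w_K=z$ and $w_{k-1}=F_{k,\theta}(w_k)$. For $t\in I_k$, evaluate $u_\theta$, its derivatives, $\bar q_\theta$ and $m_\theta$ at $(x_t,t_{k-1},t)$, and $v$ at $(x_t,t)$. By Assumption~\ref{a:smooth}, the bracket below is absolutely continuous on $I_k$, and for a.e.\ $t$
\begin{equation}\label{eq:chain}
\frac{\dd}{\dd t}\big[x_t-(t-t_{k-1})u_\theta\big]
=v-u_\theta-(t-t_{k-1})(\partial_tu_\theta+\partial_wu_\theta\,v)
=-\bar q_\theta-m_\theta .
\end{equation}
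The bracket equals $x_{t_{k-1}}$ at $t=t_{k-1}$ and $F_{k,\theta}(x_{t_k})$ at $t=t_k$, so
\[
\|w_{k-1}-x_{t_{k-1}}\|\leq\|F_{k,\theta}(w_k)-F_{k,\theta}(x_{t_k})\|+\int_{I_k}\big(\|\bar q_\theta\|+\|m_\theta\|\big)\,\dd t .
\]
The first term on the right is zero for $k=K$, and at most $L_k\|w_k-x_{t_k}\|$ otherwise. Since $w_0=S_\theta(z)$ and $x_0=S(z)$, iterating and applying Cauchy--Schwarz gives
\begin{align*}
\|S_\theta(z)-S(z)\|&\leq\sum_{k=1}^K\Lambda_k\int_{I_k}\big(\|\bar q_\theta\|+\|m_\theta\|\big)\,\dd t\\
&\leq\sum_{k=1}^K\Lambda_k\sqrt{h_k}\,\Big(\int_{I_k}\|\bar q_\theta\|^2\,\dd t\Big)^{1/2}
+B_K\Big(\sum_{k=1}^K\int_{I_k}\|m_\theta\|^2\,\dd t\Big)^{1/2}.
\end{align*}
Now let $z\sim\gamma$, so that $x_t\sim p_t$. By Tonelli's theorem, \eqref{eq:slice} and Assumption~\ref{a:mismatch},
\[
\E\int_{I_k}\|\bar q_\theta\|^2\,\dd t\leq G_\theta(t_{k-1})\leq(2L_G\delta)^{1/2},\qquad
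\E\sum_{k=1}^K\int_{I_k}\|m_\theta\|^2\,\dd t\leq B_u^2\,\RFM(\theta)\leq\frac{B_u^2\delta}{\lambda}.
\]
The triangle inequality in $L^2(\gamma)$ now gives $\Err^{1/2}\leq b_K(\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:posterior}}\label{app:posterior}

Let $a=\ell_y\circ S_\theta$ and $b=\ell_y\circ S$. Then $\|a-b\|_{L^2(\gamma)}\leq L_y\Err^{1/2}$ and $\|b\|_{L^2(\gamma)}^2\leq M_yZ_y$. In particular, $Z_{\theta,y}\geq Z_y-L_y\Err^{1/2}\geq Z_y/2$.

\medskip
\noindent\underline{The swap coupling:}
With respect to $\gamma_2=\gamma\otimes\gamma$, the product $\nu_\theta^y\otimes\nu^y$ has density $f(z,z')=a(z)b(z')/(Z_{\theta,y}Z_y)$. Put $f^\top(z,z')=f(z',z)$, so that
\[
f=\min(f,f^\top)+(f-f^\top)_+ .
\]
The measure $\min(f,f^\top)\,\gamma_2$ is symmetric, so its two marginals are the same measure $\sigma$. Replacing it by the copy of $\sigma$ on the diagonal changes neither marginal. Therefore
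\begin{equation}\label{eq:coupling}
\Gamma=(\mathrm{id},\mathrm{id})_\#\sigma+(f-f^\top)_+\,\gamma_2
\end{equation}
is a coupling of $\nu_\theta^y$ and $\nu^y$.

\medskip
\noindent\underline{Its cost:}
We have $Z_{\theta,y}Z_y\,(f-f^\top)(z,z')=(a-b)(z)\,b(z')-(a-b)(z')\,b(z)$, and so
\[
\|f-f^\top\|_{L^2(\gamma_2)}\leq\frac{2\,\|a-b\|_{L^2(\gamma)}\|b\|_{L^2(\gamma)}}{Z_{\theta,y}Z_y}
\leq\frac{4L_y}{Z_y}\sqrt{\frac{M_y}{Z_y}}\;\Err^{1/2}.
\]
Let $(\zeta,\zeta')\sim\Gamma$. The diagonal part costs nothing, and $f-f^\top$ is antisymmetric. By Cauchy--Schwarz and the Gaussian moment $\int\|z-z'\|^4\,\dd\gamma_2=4d(d+2)\leq4(d+1)^2$,
\[
\E\|\zeta-\zeta'\|^2=\frac12\int\|z-z'\|^2\,|f-f^\top|\,\dd\gamma_2
\leq(d+1)\,\|f-f^\top\|_{L^2(\gamma_2)}\leq c_y(d)\,\Err^{1/2}.
\]
This is the source-space bound. Finally, $(S_\theta(\zeta),S(\zeta'))$ couples $(S_\theta)_\#\nu_\theta^y$ with $\pi^y$, and
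\[
\|S_\theta(\zeta)-S(\zeta')\|\leq L_{S_\theta}\|\zeta-\zeta'\|+\|S_\theta(\zeta')-S(\zeta')\| .
\]
The last term has mean square at most $(M_y/Z_y)\Err$, because $\zeta'$ has law $\nu^y\leq(M_y/Z_y)\gamma$. Taking $L^2$ norms gives the data-space bound. \qed

\end{document}
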